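# On the Compactness Hypotheses in Second-Order Conditions for Nonsmooth Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the range of the two compactness hypotheses under which Dhara, Luc and Tinh obtained second order optimality conditions. On every separable Banach space we construct a convex function with 1-Lipschitz derivative whose upper second order Dini derivative is the squared norm at all points of a dense $G_\delta$ set. The construction shows that all $C^{1,1}$ functions on a Banach space have compact (respectively, weakly compact) second order approximations, with the derivative as first order part, if and only if the space is isomorphic to a Hilbert space (respectively, reflexive). We also prove that a compact metrizable space arises as the set of unit tangent directions of a second order tangentiable set with locally compact second order tangent cones if and only if it is a countable union of finite dimensional compact sets.

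*2000 Mathematics Subject Classification.* 49K27, 49J52, 46C15, 54F45.

*Key words.* Second order approximations, tangentiability, $C^{1,1}$ functions, Hilbert spaces, countable dimension.

## 1. Introduction

Second order conditions for problems with $C^{1,1}$ data in $\mathbb R^n$ can be written with the generalized Hessian [11], which is a compact set of matrices. Generalized Hessians in normed spaces were studied in [17]. Another approach starts from the approximations of Jourani and Thibault [13]. It replaces the Hessian by any set of bilinear forms for which a Taylor inclusion holds [1, 15].

Dhara, Luc and Tinh [7] developed this approach in normed spaces under two kinds of hypotheses. For the feasible set, they extended Penot's sufficient condition [18] by assuming second order tangentiability and locally compact second order tangent cones. For the data, they assumed approximations that are compact, either in norm or in a pointwise sense. In $\mathbb R^n$ the first hypothesis always holds, and the second holds for all $C^{1,1}$ data. We ask how much of this remains true in infinite dimension.

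Our main result concerns the data. Throughout, the first order part of an approximation is the derivative, as in [7, Sections 5 and 6]. On a Banach space isomorphic to a Hilbert space, every $C^{1,1}$ function has compact second order approximations. On any other Banach space there is a *convex* function with 1-Lipschitz derivative that has none at any point of a dense $G_\delta$ set. At these points no approximation even lies within distance $r<1$ of a compact set, whereas the unit ball of bilinear forms is always an approximation. The same dichotomy holds for weak compactness, with reflexive spaces in place of Hilbert spaces. Bounded pointwise sequentially compact approximations always exist for $C^{1,1}$ functions on separable spaces, but not on $L^\infty(0,1)$.

Several characterizations of Hilbert spaces by smoothness are known [2, 6], but they impose smoothness or convexity conditions that also involve the dual space. Exact second order expansions of convex functions are studied in [3, 21]. We know of no earlier determination of the spaces on which compact approximations exist for all $C^{1,1}$ functions, nor of the tangent cones that the hypothesis of [7] on the feasible set allows.

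Section 2 characterizes the sets of unit vectors of these cones up to homeomorphism. Section 3 proves the existence results for approximations. The example is constructed in Section 4, and the lower bounds are derived from it in Section 5. Section 6 returns to constrained and minimax problems.

## 2. Tangent directions

Throughout, $X$ is a nonzero real Banach space with unit sphere $S_X$. For $\bar x\in S\subset X$ and $u\in X$, put
$$T''(S;\bar x;u)=\{z:\ \exists\, s_n,t_n\downarrow0,\ z_n\to z \text{ with } \bar x+t_nu+t_ns_nz_n\in S\}.$$
This is a closed cone, and $T''(S;\bar x;0)$ is the usual tangent cone $T(S;\bar x)$. For a cone $T$, let $[T]_\varepsilon$ consist of $0$ and all $x\neq0$ with $\operatorname{dist}(x/\|x\|,T)<\varepsilon$.

Following [7], $S$ is *second order tangentiable* at $\bar x$ if for all $u\in T(S;\bar x)$ and $\varepsilon>0$ there is a neighborhood $U$ of $0$ with
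$$\operatorname{cone}[(S-\bar x)\cap U]\cap(u+U)\subset u+[T''(S;\bar x;u)]_\varepsilon .$$
Theorems 4.6 and 4.6′ of [7] assume the following.

**(H)** $S$ is second order tangentiable at $\bar x$, and $T''(S;\bar x;u)$ is locally compact for every $u\in T(S;\bar x)$.

Taking $u=0$, we see that (H) makes $T(S;\bar x)\cap S_X$ compact. A compact metrizable space is *strongly countable-dimensional* if it is a countable union of closed sets of finite covering dimension [10]. The one point compactification of the disjoint union of the cubes $[0,1]^n$ is an infinite dimensional example. The Hilbert cube is not strongly countable-dimensional.

**Theorem 2.1.**

(i) *Under* (H), *the set $T(S;\bar x)\cap S_X$ is a countable union of compact sets, each of which is bi-Lipschitz equivalent to a subset of some $\mathbb R^n$.*

(ii) *Let $X$ be infinite dimensional, and let $K$ be a nonempty strongly countable-dimensional compact metrizable space. Then some closed cone $S\subset X$ satisfies* (H) *at $0$ and has $T(S;0)\cap S_X$ homeomorphic to $K$.*

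*Proof.* (i) Let $\bar x=0$ and $K=T(S;0)\cap S_X$. We claim that for each $u\in K$ the set
$$\Sigma_u=\{(v-u)/\|v-u\|:\ v\in K\setminus\{u\}\}$$
is relatively compact. Since $K$ is compact, it suffices to treat sequences $v_n\to u$ in $K\setminus\{u\}$.

Choose $x_n\in S$ with $\|x_n\|<1/n$, and positive multiples $w_n$ of $x_n$ with $\|w_n-v_n\|\le\|v_n-u\|/(n+1)$. By tangentiability, the distance from $(w_n-u)/\|w_n-u\|$ to $T''(S;0;u)$ tends to zero. By local compactness, these unit vectors have a convergent subsequence. They differ from $(v_n-u)/\|v_n-u\|$ by at most $2/(n+1)$, which proves the claim.

Take functionals $\varphi_j$ of norm at most one with $\sup_j|\varphi_j(y)|=\|y\|$ on the closed span of $K$. The sets
$$K_n=\Big\{u\in K:\ \max_{j\le n}|\varphi_j(v-u)|\ge\tfrac12\|v-u\|\ \ \forall\, v\in K\Big\}$$
are closed, and they cover $K$ by the claim. The map $(\varphi_1,\dots,\varphi_n)$ is bi-Lipschitz on $K_n$.

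(ii) Give $K$ a metric of diameter at most one. Write it as an increasing union of nonempty finite dimensional compact sets $K_n$. Put $\delta_1=1$ and $\delta_n=\operatorname{dist}(\cdot,K_{n-1})$ for $n\ge2$, so that $\delta_n\ge\delta_{n+1}$.

Split a normalized basic sequence of $X$ into finite blocks with spans $F_n$. Let $a_n$ be the first vector of the $n$-th block, and let $a_n^*\in X^*$ extend its coordinate functional. If the blocks are long enough, the Menger–Nöbeling and Tietze theorems give continuous maps $\iota_n:K\to F_n\cap\ker a_n^*$ that are injective on $K_n$ and satisfy $\|\iota_n\|\le1$. Define
$$\Psi(v)=\sum_{n\ge1}2^{-n}\delta_n(v)\big(a_n+\iota_n(v)\big).$$

The vector $\Psi(v)$ determines all $\delta_n(v)$, hence the least $n$ with $v\in K_n$. For this $n$ it determines $\iota_n(v)$, hence $v$. So $\Psi$ is an embedding. Since $a_1^*\circ\Psi=1/2$, the cone $S=\mathbb R_+\Psi(K)$ is closed and $S\cap S_X$ is homeomorphic to $K$. As $S$ is a closed cone, $T(S;0)=S$ and $T''(S;0;u)=T(S;u)$ for $u\in S$.

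Fix $u\in S$. There is an $n$ such that all blocks of $u$ after the $n$-th vanish. For $w=r\Psi(v)\in S$ and $m>n$, the $m$-th block of $w-u$ has norm at most
$$2^{1-m}r\,\delta_{n+1}(v)=2^{n+2-m}a_{n+1}^*(w-u).$$
Hence $\operatorname{dist}(w-u,F_1+\dots+F_M)\le C2^{-M}\|w-u\|$ for all $M\ge n$, with $C$ independent of $w$ and $M$. The vectors $(w-u)/\|w-u\|$, $w\in S\setminus\{u\}$, therefore form a relatively compact set.

Their cluster points as $w\to u$ are exactly the unit vectors of $T(S;u)$. Thus $T(S;u)$ is locally compact, and the distance from these vectors to $T(S;u)$ tends to zero as $w\to u$. This is (H). ■

**Corollary 2.2.** *If* (H) *holds and $T(S;\bar x)$ is convex, then $T(S;\bar x)$ is finite dimensional. A convex set satisfies* (H) *at one of its points if and only if it is finite dimensional.*

*Proof.* We use the notation of part (i) and may assume $K\ne\emptyset$. By Baire's theorem, some $K_n$ contains a neighborhood in $K$ of a point $u$. Suppose the cone is infinite dimensional. Choose $v_1,\dots,v_{n+1}$ in it so that $u,v_1,\dots,v_{n+1}$ are linearly independent. For small $\delta$, the normalizations of $u+\sum s_iv_i$ with $s\in[0,\delta]^{n+1}$ form a topological $(n+1)$-cube in $K_n$. This is impossible, because $K_n$ embeds in $\mathbb R^n$.

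For convex $S$, the cone $T(S;\bar x)$ is convex and contains $S-\bar x$. The converse is [7, Proposition 2.2]. ■

**Remark 2.3.** The restriction is a second order one. Every compact metrizable space embeds in a closed affine hyperplane of an infinite dimensional $X$ that misses $0$. The cone over its image satisfies the first order hypothesis on the set in [7, Theorem 4.8].

The decomposition in (i) adapts the classical argument for contingents [20, Chapter IX]. The map $\Psi$ is modelled on the classical embeddings into spaces of finitely supported sequences [10].

## 3. Approximations

Let $\mathcal B(X)$ be the Banach space of bounded bilinear forms on $X$, and let $\mathbb B$ be its closed unit ball. For $B\subset\mathcal B(X)$ write $B(h,h)=\{b(h,h):b\in B\}$. For $f$ Fréchet differentiable at $x$, put
$$R_f(x;h)=2\,[f(x+h)-f(x)-Df(x)h].$$

**Definition 3.1.** A nonempty set $B\subset\mathcal B(X)$ is a *second order approximation* of $f$ at $x$ if
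$$\operatorname{dist}\big(R_f(x;h),B(h,h)\big)=o(\|h\|^2)\quad\text{as }h\to0 .$$
It is a *radial approximation* if for every $u\in X$,
$$\operatorname{dist}\big(t^{-2}R_f(x;tu),B(u,u)\big)\to0\quad\text{as }t\downarrow0 .$$

The first property says that $(Df(x),B)$ is a second order approximation in the sense of [1]. It implies the property in [7, Definition 3.3], which implies the radial one on taking the sequences $x+t_nu$. We prove existence for the strongest of the three notions and nonexistence for the weakest.

**Definition 3.2** [7]**.** A set $B\subset\mathcal B(X)$ is *relatively p-compact* if every sequence in $B$ has a subsequence that converges pointwise to an element of $\mathcal B(X)$.

By uniform boundedness, these are exactly the bounded sets that are abp-compact in the sense of [7].

Define the two-sided upper derivative
$$f''(x;u)=\limsup_{t\to0,\ t\ne0}t^{-2}R_f(x;tu).$$
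Every radial approximation satisfies $\sup B(u,u)\ge f''(x;u)$. In suitable spaces, compact approximations come arbitrarily close to this bound.

**Proposition 3.3.** *Let $Df$ be Lipschitz near $x$, and let $u\in S_X$ and $\varepsilon>0$. In each of the following cases, $f$ has a second order approximation $B$ at $x$ with $\sup B(u,u)\le f''(x;u)+\varepsilon$ and with the stated property.*

(i) *If $X$ is isomorphic to a Hilbert space, $B$ is compact.*

(ii) *If $X$ is reflexive, $B$ is weakly compact.*

(iii) *If the unit ball of $X^*$ is weak\* sequentially compact, for instance if $X$ is separable, $B$ is relatively p-compact.*

*Proof.* We first find a set $\mathcal N\subset\mathcal B(X)$ with the stated compactness such that every $w\in X$ satisfies $\nu(w,w)\ge\|w\|^2$ for some $\nu\in\mathcal N$. In case (i), one inner product suffices. Otherwise take $\mathcal N=\{\varphi\otimes\varphi:\|\varphi\|\le1\}$, which is relatively p-compact in case (iii).

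In case (ii), let $B_X$ be the unit ball of $X$ with its compact weak topology. The span of $\mathcal N$ embeds isometrically in $C(B_X\times B_X)$. If $\varphi_n\to\varphi$ weakly, then $\varphi_n\otimes\varphi_n\to\varphi\otimes\varphi$ boundedly and pointwise, hence weakly. So $\mathcal N$ is weakly compact by the Eberlein–Šmulian theorem.

Let $\ell$ be a Lipschitz constant of $Df$ and write $R=R_f(x;\cdot)$. Choose $\psi\in X^*$ with $\psi(u)=1$, and put $Ph=h-\psi(h)u$. For small $h=su+w$ with $w=Ph$, we have
$$|R(h)|\le\ell\|h\|^2,\qquad |R(h)-R(su)|\le2\ell|s|\,\|w\|+\ell\|w\|^2 .$$
With $\gamma=f''(x;u)+\varepsilon$ and $M=2\ell+2\ell^2/\varepsilon$, it follows for small $h$ that
$$-Ms^2-M\|w\|^2\le R(h)\le\gamma s^2+M\|w\|^2 .$$
Hence $R(h)\in B(h,h)$ for small $h$, where
$$B=\{\sigma\,\psi\otimes\psi+\tau\,\nu(P\cdot,P\cdot):\ -M\le\sigma\le\gamma,\ |\tau|\le M,\ \nu\in\mathcal N\}.$$
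This set inherits the compactness of $\mathcal N$, and $\sup B(u,u)=\gamma$. ■

## 4. An example

We begin with a finite dimensional lemma, proved by a standard logarithmic cutoff. It changes a Hessian at one point while respecting a prescribed open convex constraint.

**Lemma 4.1.** *Let $E$ be a finite dimensional normed space and $\mathcal O$ an open convex set of symmetric bilinear forms on $E$. Let $F\in C^\infty(E)$ have all its Hessians in $\mathcal O$. Given $y\in E$, $Q\in\mathcal O$ and $\varepsilon>0$, there is $\tilde F\in C^\infty(E)$ such that*

- *all Hessians of $\tilde F$ lie in $\mathcal O$, and $D^2\tilde F(y)=Q$;*
- *$\tilde F=F$ outside the ball of radius $\varepsilon$ about $y$;*
- *$|\tilde F-F|+\|D\tilde F-DF\|\le\varepsilon$ on $E$.*

*Proof.* Let $y=0$ and let $|\cdot|$ be a Euclidean norm. Fix a smooth $\theta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $\eta,\rho\in(0,1)$ put
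$$\chi(z)=\theta\big(\eta\log(|z|/\rho)\big),\qquad\chi(0)=1 .$$
Then $\chi=1$ near $0$, $\chi=0$ for $|z|\ge\rho$, and $|z|\,\|D\chi\|+|z|^2\|D^2\chi\|\le C\eta$ with $C$ independent of $\eta$ and $\rho$.

Let $\tilde F(z)=F(z)+\frac12\chi(z)\,(Q-D^2F(0))(z,z)$. For $|z|\le\rho$,
$$D^2\tilde F(z)=(1-\chi(z))D^2F(0)+\chi(z)Q+\big(D^2F(z)-D^2F(0)\big)+O(\eta).$$
The segment from $D^2F(0)$ to $Q$ is a compact subset of $\mathcal O$. So this Hessian lies in $\mathcal O$ when $\eta$ and $\rho$ are small. The changes in $F$ and $DF$ are $O(\rho)$. ■

**Theorem 4.2.** *Let $\Phi$ be a countable subset of the unit ball of $X^*$. There exist a convex function $f:X\to\mathbb R$ with 1-Lipschitz derivative and a dense $G_\delta$ set $G\ni0$ with the following property. For every $x\in G$ and $\varphi\in\Phi$ there is a sequence $\tau_k\downarrow0$ such that*
$$\tau_k^{-2}R_f(x;\tau_ku)\to\varphi(u)^2\quad\text{uniformly for }\|u\|\le1 .$$

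*Proof.* Enlarging $\Phi$ if necessary, list it as $\varphi_1,\varphi_2,\dots$, with $\varphi_1\neq0$ and each element repeated infinitely often. Let
$$E_n=X\Big/\bigcap_{j\le n}\ker\varphi_j$$
carry the quotient norm. Let $\pi_n:X\to E_n$ and $p_n:E_n\to E_{n-1}$ be the quotient maps, where $E_0=\{0\}$. We regard $\varphi_n$ also as a functional on $E_n$.

Let $\mathcal O_n$ be the set of symmetric forms $Q$ on $E_n$ with $0<Q(\xi,\xi)<\|\xi\|^2$ for all $\xi\ne0$. It is open, convex and nonempty. Fix $Q_n^0\in\mathcal O_n$ and put
$$Q_n=\big(1-\tfrac1n\big)\varphi_n\otimes\varphi_n+\tfrac1nQ^0_n\in\mathcal O_n .$$
Then $|Q_n(\xi,\xi)-\varphi_n(\xi)^2|\le\|\xi\|^2/n$. Fix also a finite set $Z_n\subset E_n$ containing $0$ such that every point of norm at most $n$ is at distance less than $1/n$ from $Z_n$. For a differentiable $g$ on $X$, write
$$\|g\|_n=\sup_{\|x\|\le n}\big(|g(x)|+\|Dg(x)\|\big).$$

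*Step 1: the construction.* Start with $F_0=0$ and $t_0=1$. We construct $F_n\in C^\infty(E_n)$ and $0<t_n<\min\{t_{n-1},1/n\}$ such that, with $f_n=F_n\circ\pi_n$,

(a) all Hessians of $F_n$ lie in $\mathcal O_n$;

(b) $\|f_n-f_{n-1}\|_n\le2^{-n}t_{n-1}^2$;

(c) $\|D^2F_n(z)-Q_n\|\le1/n$ whenever $\operatorname{dist}(z,Z_n)\le2t_n$.

Suppose $F_{n-1}$ is given. For $\eta\in(0,1)$, the function
$$z\mapsto(1-\eta)F_{n-1}(p_nz)+\tfrac\eta2Q_n^0(z,z)$$
has all its Hessians in $\mathcal O_n$. For small $\eta$ it satisfies (b) with half the stated bound. Apply Lemma 4.1 with $Q=Q_n$ at each point of $Z_n$, using small disjoint balls. The result $F_n$ satisfies (a) and (b), and $D^2F_n=Q_n$ on $Z_n$. Continuity of $D^2F_n$ then gives $t_n$.

By (a) and the Cauchy–Schwarz inequality, the Hessians of $F_n$ have norm at most one. So $f_n$ is convex and $Df_n$ is 1-Lipschitz. By (b), $f_n$ and $Df_n$ converge uniformly on bounded sets. The limit $f$ is convex, has 1-Lipschitz derivative, and satisfies
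$$\|f-f_n\|_{n+1}\le2^{-n}t_n^2\le t_n^2/n. \tag{1}$$

*Step 2: the difference quotients.* Consider the open set
$$V_n=\{x:\ \|x\|<n,\ \operatorname{dist}(\pi_nx,Z_n)<t_n\}.$$
Let $x\in V_n$ and $\|u\|\le1$. Taylor's formula and (c) give $|t_n^{-2}R_{f_n}(x;t_nu)-\varphi_n(u)^2|\le2/n$. By (1), $|R_{f-f_n}(x;t_nu)|\le4t_n^2/n$. Therefore
$$\big|t_n^{-2}R_f(x;t_nu)-\varphi_n(u)^2\big|\le6/n. \tag{2}$$

*Step 3: the set $G$.* Since $E_n$ has the quotient norm, every $x$ with $\|x\|\le n-1$ is within $1/n$ of a point $x'$ with $\pi_nx'\in Z_n$. Such a point belongs to $V_n$. Hence, for $\varphi\in\Phi$ and $k\ge1$, the open set
$$\bigcup\{V_n:\ n\ge k,\ \varphi_n=\varphi\}$$
is dense, and it contains $0$. Let $G$ be the intersection of these countably many sets. It is dense by Baire's theorem, and (2) gives the assertion. ■

**Corollary 4.3.** *On every separable Banach space there is a convex function $f$ with 1-Lipschitz derivative such that, for all $x$ in a dense $G_\delta$ set and all $u\in X$,*
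$$\liminf_{t\downarrow0}t^{-2}R_f(x;tu)=0,\qquad\limsup_{t\downarrow0}t^{-2}R_f(x;tu)=\|u\|^2 .$$

*Proof.* Take a countable set $\Phi\ni0$ with $\sup_{\varphi\in\Phi}|\varphi(u)|=\|u\|$ for all $u$, and use $0\le R_f(x;h)\le\|h\|^2$. ■

**Remark 4.4.** At first order, extremal behavior of typical Lipschitz maps is known from [4, 9]. The difficulty at second order is that one must keep convexity and a Lipschitz derivative on spaces that may have no smooth bump function. This is why all modifications are made in finite dimensional quotients.

## 5. Lower bounds

We use three known facts.

**(F1)** Let $d(Y)\in[1,\infty]$ be the Banach–Mazur distance from a Banach space $Y$ to a Hilbert space. Then $d(Y)\le D$ if and only if
$$\sum_i\Big\|\sum_ja_{ij}y_j\Big\|^2\le D^2\sum_j\|y_j\|^2$$
for all $N$, all $y_1,\dots,y_N\in Y$ and all orthogonal $N\times N$ matrices $(a_{ij})$. This is the criterion of Lindenstrauss–Pełczyński and Kwapień; see [19, Chapter 2].

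**(F2)** A Banach space is nonreflexive if and only if there are $\theta>0$ and a sequence $(x_i)$ in its unit ball with $\operatorname{dist}(\operatorname{co}\{x_i\}_{i\le k},\operatorname{co}\{x_i\}_{i>k})\ge\theta$ for all $k$ [12].

**(F3)** A bounded subset of $X$ is *limited* if every weak\* null sequence in $X^*$ tends to zero uniformly on it. The space $X$ has the *Gelfand–Phillips property* if all its limited sets are relatively compact. Every sequence in a limited set has a weakly Cauchy subsequence [5]. Taking differences, a space without the property contains a limited weakly null sequence of unit vectors. By Phillips' lemma [8], a space containing $\ell_\infty$ does not have the property.

**Lemma 5.1.** *Let $Y$ be a closed subspace of $X$, let $c>0$, and let $W\subset\mathcal B(X)$ satisfy*
$$\sup_{b\in W}b(u,u)\ge c\|u\|^2\quad\forall\,u\in Y. \tag{3}$$

(i) *If $W$ consists of $m$ forms of norm at most $\Lambda$, then $d(Y)\le\Lambda\sqrt m/c$. If $W$ is compact, then $d(Y)<\infty$.*

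(ii) *If $W$ is weakly compact, then $Y$ is reflexive.*

(iii) *If $W$ is relatively p-compact, then $Y$ contains no weakly null sequence of unit vectors that is limited in $X$.*

*Proof.* (i) Let $W=\{b_1,\dots,b_m\}$. Fix $y_1,\dots,y_N\in Y$, put $\tau=\sum_j\|y_j\|^2$, and define $U:\mathbb R^N\to Y$ by $Ue_j=y_j$. Call a finite family $(\xi_i)$ in $\mathbb R^N$ *admissible* if $\sum_i\xi_i\xi_i^T\preceq I$. Let $\sigma$ be the supremum of $\sum_i\|U\xi_i\|^2$ over admissible families. It is at most $N\|U\|^2$.

Take an admissible family whose value is at least $\sigma-\varepsilon$. By (3), its indices split into classes $J_1,\dots,J_m$ with $b_k(U\xi_i,U\xi_i)\ge c\|U\xi_i\|^2$ for $i\in J_k$. Put
$$A_k=\sum_{i\in J_k}\xi_i\xi_i^T,\qquad\sigma_k=\sum_{i\in J_k}\|U\xi_i\|^2 .$$
Since $0\preceq A_k\preceq I$, we have $A_k^2\preceq A_k$. So the family stays admissible when the vectors of class $J_k$ are replaced by the columns of $A_k$. Consequently $\sum_j\|UA_ke_j\|^2\le\sigma_k+\varepsilon$, and
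$$c\sigma_k\le\sum_{i\in J_k}b_k(U\xi_i,U\xi_i)=\sum_jb_k(y_j,UA_ke_j)\le\Lambda\sqrt{\tau(\sigma_k+\varepsilon)} .$$
Summing over $k$ gives $c(\sigma-\varepsilon)\le\Lambda\sqrt{m\tau(\sigma+m\varepsilon)}$. Letting $\varepsilon\to0$, we obtain $\sigma\le m\Lambda^2\tau/c^2$. The rows of an orthogonal matrix are admissible, so (F1) applies.

If $W$ is compact, apply this to a finite $(c/2)$-net of $W$.

(ii) Let $\Lambda=\sup_{b\in W}\|b\|$. Define a symmetric bilinear map $T:X\times X\to\ell_\infty(W)$ by
$$T(x,y)(b)=\tfrac12\big(b(x,y)+b(y,x)\big).$$
The natural operator $\ell_1(W)\to\mathcal B(X)$ is weakly compact by Krein's theorem. Its adjoint is weakly compact by Gantmacher's theorem. Hence $\{T(x,y):\|x\|,\|y\|\le1\}$ is relatively weakly compact.

Suppose $Y$ is not reflexive, and take $(x_i)\subset Y$ as in (F2). After passing to a diagonal subsequence, we may assume that $T(x_i,x_j)\to z_i$ weakly as $j\to\infty$ for each $i$, and that $z_i\to z$ weakly. For a finite convex combination $u=\sum\alpha_ix_i$, put $\zeta(u)=\sum\alpha_iz_i$.

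Given $\varepsilon>0$, we choose convex combinations $u_1,u_2,\dots$ of successive blocks of $(x_i)$ with
$$\|\zeta(u_k)-z\|<\varepsilon,\qquad\|T(u_l,u_k)-\zeta(u_l)\|<\varepsilon\quad(l<k).$$
At step $k$ this is possible by Mazur's theorem, applied in $\ell_\infty(W)^k$ to a tail of the weakly null sequence
$$\big(z_j-z,\ T(u_1,x_j)-\zeta(u_1),\ \dots,\ T(u_{k-1},x_j)-\zeta(u_{k-1})\big)_j .$$
Thus $\|T(u_l,u_k)-z\|<2\varepsilon$ whenever $l\ne k$.

Let $w=\sum_{k\le2N}\beta_ku_k$, where $\beta_k=1/N$ for $k\le N$ and $\beta_k=-1/N$ otherwise. Then $\|w\|\ge\theta$ and $\sum\beta_k=0$. By (3),
$$c\theta^2\le\|T(w,w)\|=\Big\|\sum_{k,l}\beta_k\beta_l\big(T(u_k,u_l)-z\big)\Big\|\le8\varepsilon+\frac{4\Lambda}N .$$
This is false for small $\varepsilon$ and large $N$.

(iii) Suppose $(v_n)$ is such a sequence. Choose $b_n\in W$ with $b_n(v_n,v_n)\ge c/2$. Passing to a subsequence, assume that $b_n\to b\in\mathcal B(X)$ pointwise.

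For fixed $x\in X$, the functionals $(b_n-b)(x,\cdot)$ are weak\* null, so $(b_n-b)(x,v_n)\to0$. Also $b(x,v_n)\to0$, since $(v_n)$ is weakly null. Hence the functionals $b_n(\cdot,v_n)$ are weak\* null. Using limitedness again, we get $b_n(v_n,v_n)\to0$, a contradiction. ■

The qualitative part of (i) is in the spirit of the theory of separating polynomials [6] and of the factorization results in [14]. We use it as a tool and do not claim it as new.

**Theorem 5.2** (Main theorem)**.** *On every Banach space $X$ there are a convex function $f$ with 1-Lipschitz derivative and a dense $G_\delta$ set $G\ni0$ with the following property. Let $x\in G$, let $B$ be a radial approximation of $f$ at $x$, and suppose that*
$$B\subset W+r\mathbb B\quad\text{for some }W\subset\mathcal B(X)\text{ and }0\le r<1 .$$

(i) *If $W$ is compact, then $X$ is isomorphic to a Hilbert space.*

(ii) *If $W$ is weakly compact, then $X$ is reflexive.*

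(iii) *If $W$ is relatively p-compact, then $X$ has the Gelfand–Phillips property.*

*Proof.* By (F1)–(F3), the failure of each of the three conclusions is witnessed by countably many vectors. Hence there is a closed separable subspace $Y$ such that

- $d(Y)=\infty$ if $d(X)=\infty$;
- $Y$ is nonreflexive if $X$ is;
- $Y$ contains a weakly null sequence of unit vectors, limited in $X$, if $X$ lacks the Gelfand–Phillips property.

By the Hahn–Banach theorem, there is a countable subset $\Phi$ of the unit ball of $X^*$ with $\sup_{\varphi\in\Phi}|\varphi(u)|=\|u\|$ for $u\in Y$. Take $f$ and $G$ from Theorem 4.2.

For $\|u\|\le1$ and $\varphi\in\Phi$, the number $\varphi(u)^2$ lies in the closure of $B(u,u)$. By homogeneity, $\sup B(u,u)\ge\|u\|^2$ on $Y$. Thus $W$ satisfies (3) with $c=1-r$, and Lemma 5.1 gives all three assertions. ■

**Remark 5.3.** The statement is sharp in the following respects.

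(a) It fails for $r=1$, because $\mathbb B$ is a second order approximation of every function with 1-Lipschitz derivative.

(b) In general $G$ cannot be replaced by $X$. Every Lipschitz map from $c_0$ to $\ell_1$ has points of Fréchet differentiability [16]. So a function on $c_0$ with Lipschitz derivative has a one-element approximation at some point.

(c) The first order part must be restricted. If it may be a ball about $Df(x)$, then $B=\{0\}$ serves for every differentiable function.

**Remark 5.4.** The proof also gives a lower bound in Hilbertian and finite dimensional spaces. Let $X$ be separable and take $Y=X$. If $B$ is covered by $m$ balls of radius $r<1$ whose centers have norm at most $\Lambda$, then
$$m\ge(1-r)^2\,d(X)^2/\Lambda^2 .$$
The order $d(X)^2$ is attained on $\ell_\infty^n$, where $d(X)^2=n$. Indeed, $\{t\,e_j^*\otimes e_j^*:|t|\le1,\ j\le n\}$ approximates every function with 1-Lipschitz derivative, and for $0<r<1$ it is covered by $n\lceil1/r\rceil$ balls of radius $r$.

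## 6. Constrained and minimax problems

Consider, on $X$, the problem
$$\text{(MP)}\qquad\min\ \max_{l\le k}f_l(x)\quad\text{subject to}\quad g_i(x)\le0\ (i\le p),\quad h_j(x)=0\ (j\le q).$$
The case $k=1$ is the problem (P) of [7]. Corollaries 5.4 and 5.8 and Theorems 6.1 and 6.2 of [7] assume that every function in the problem has a compact second order approximation.

**Corollary 6.1.** *For a Banach space $X$ the following are equivalent.*

(i) *$X$ is isomorphic to a Hilbert space.*

(ii) *Whenever the data of* (MP) *are $C^{1,1}$ near a local solution, they have compact second order approximations there.*

(iii) *Every convex function with Lipschitz derivative that attains its minimum at $0$ has a compact radial approximation at $0$.*

*The equivalence remains true if* (i) *is replaced by reflexivity and "compact" by "weakly compact".*

*Proof.* Proposition 3.3 gives (i)⇒(ii), and (iii) follows from (ii) for problems without constraints. For (iii)⇒(i), let $f$ be the function of Theorem 5.2. The convex function $f-Df(0)$ attains its minimum at $0\in G$ and has the same radial approximations as $f$. ■

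On the spaces in (i), compactness also costs nothing in the strength of the necessary condition. Let $L$ be the Lagrangian of (P) for a fixed multiplier, and let $u$ be a unit direction. By Proposition 3.3, the inequality $\max B(u,u)\ge0$ holds for all compact approximations $B$ of $L$ at $\bar x$ exactly when $L''(\bar x;u)\ge0$.

**Example 6.2.** For $X=L^s(0,1)$, Proposition 3.3 and Theorem 5.2 decide whether all $C^{1,1}$ functions have approximations of each kind.

| Space | Compact | Weakly compact | Relatively p-compact |
|---|---|---|---|
| $s=2$ | yes | yes | yes |
| $1<s<\infty$, $s\ne2$ | no | yes | yes |
| $s=1$ | no | no | yes |
| $s=\infty$ | no | no | no |

In particular, [7, Theorem 5.1] with bounded approximations covers all $C^{1,1}$ data on $L^s(0,1)$ precisely when $s<\infty$. Boundedness matters here. If $\nu$ is the $L^2$ inner product, then $\mathbb R\nu$ is an abp-compact approximation of every differentiable function on $L^\infty(0,1)$, but the resulting necessary condition holds trivially.

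**Remark 6.3.** These results delimit the hypotheses of [7]. They do not say that optimality conditions of another form must fail outside these classes. For relative p-compactness we have not obtained a characterization: for all $C^{1,1}$ functions to have such approximations, weak\* sequential compactness of the dual ball is sufficient and the Gelfand–Phillips property is necessary.
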